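# Beyond Self-Concordance: Optimal Rates for Regularized Empirical Risk Minimization with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization with a squared Hilbert norm penalty, for convex losses with Lipschitz gradients. Once the sample size exceeds a constant times the condition number, we bound the excess risk from both sides using the population problem tilted by one random linear form. This requires neither a Hessian nor a minimizer.

We then determine how much regularity the fast rates of least-squares require. Under a source condition of order $r$ and a capacity condition of order $\alpha$, if the population risk has $2+q$ derivatives, the minimax rate is $n^{-\gamma}$ with
$$\gamma=\frac{1+r+k}{1+2k+1/\alpha},\qquad k=\max(r,1/q).$$
Ordinary smoothness of order $2+1/r$ can therefore replace self-concordance, and no lower order can. For self-concordant losses of a linear predictor whose risk has no minimizer, we prove the rate conjectured by Marteau-Ferey, Ostrovskii, Bach and Rudi when the bias is below the Dikin radius. We show that this restriction is necessary and find the optimal rate beyond it. All rates are attained by regularized empirical risk minimization and by a one-pass algorithm.

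## 1 Introduction

Given independent observations $z_1,\dots,z_n$ and convex losses $\ell_z$ on a Hilbert space $\mathcal H$, regularized empirical risk minimization (ERM) returns
$$\hat\theta_\lambda=\arg\min_{\theta\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell_{z_i}(\theta)+\frac\lambda2\|\theta\|^2 .$$
For Lipschitz losses, its excess risk is $O(n^{-1/2})$ when the population risk has a minimizer $\theta^\star$ [22]. For the square loss, a source condition of order $r$ and a capacity condition of order $\alpha$ improve the exponent to [4]
$$\gamma_{\rm LS}=\frac{1+2r}{1+2r+1/\alpha}.$$

Marteau-Ferey, Ostrovskii, Bach and Rudi [15] asked what lies between these two cases. They expressed the source and capacity conditions through the Hessian at $\theta^\star$, and obtained $\gamma_{\rm LS}$ for generalized self-concordant losses, whose third derivative is controlled by the second. Their proof confines the estimator to a Dikin ellipsoid, on which the empirical Hessian is nearly constant.

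Three questions remain. The first is which regularity the fast rates need. Self-concordance excludes every loss whose curvature vanishes somewhere but not everywhere, however smooth the loss is. The second is what happens when $\theta^\star$ does not exist. It is conjectured in [15, Sec. 2] that the results persist while the bias is smaller than the radius of the Dikin ellipsoid. The third, raised in the conclusion of [15], is whether stochastic gradient methods achieve the same rates.

We address all three by separating the probabilistic part of the problem from its geometry. For any smooth convex loss, the sample acts on the excess risk essentially through one vector, the average gradient at the optimum (Sec. 3). What remains is a question about linear perturbations of the population risk, which can be studied far outside any Dikin ellipsoid.

This gives the minimax exponent for every order of smoothness (Sec. 4). It moves continuously from $1/2$ to $\gamma_{\rm LS}$ and reaches $\gamma_{\rm LS}$ at $2+1/r$ derivatives. Sec. 5 treats problems without a minimizer, and Sec. 6 a variance-reduced one-pass method. Sec. 7 outlines the proofs, which are given in full in the appendix.

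### 1.1 Related work

**Fast rates beyond least-squares.** The self-concordant analysis began with Bach [1]. It was developed in finite dimension in [18], in Hilbert spaces in [15], and for iterated regularization in [2]. See [20] for another approach through quadratic approximation, and [5] for sharp results on logistic regression with regular designs.

Without a minimizer, least-squares rates appear in [23]. Kalogridis [11] treats general location losses, assuming noise independent of the input, positive curvature of the conditional risk, and an embedding condition. All the results we know of that reach $\gamma_{\rm LS}$ rely on an assumption that prevents the curvature from collapsing. Theorem 4 needs no such assumption.

**Stability.** We use the replace-one argument of [3, 19] and the self-bounding property of smooth losses, as in [13, 21]. For general smooth losses, these arguments have given variance terms of order $1/(\lambda n)$, which do not reflect the capacity condition. Mourtada and Rosasco [16] obtain the effective dimension for ridge regression by an exchangeability argument.

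**Tilted problems.** Linear perturbations of the population problem are classical in asymptotic stochastic programming [7, 12]. Zhu et al. [26] define a related local complexity through two-point alternatives, and attain it in dimension one. Our variance term is an offset supremum in the spirit of [6, 14], but it involves only a linear process, whatever the loss.

## 2 Main Assumptions and Results

Let $\mathcal H$ be a separable Hilbert space and let $\ell$ be jointly measurable. Write
$$L(\theta)=\mathbb E\,\ell_Z(\theta),\qquad \mathcal E(\theta)=L(\theta)-\inf_{\mathcal H}L,\qquad L_\lambda=L+\tfrac\lambda2\|\cdot\|^2 .$$
Let $\theta_\lambda$ minimize $L_\lambda$, and let $\hat L,\hat L_\lambda$ be the empirical versions of $L,L_\lambda$. For a positive semidefinite operator $H$, set $H_\mu=H+\mu I$ and $\|v\|_H=\|H^{1/2}v\|$. The next two assumptions hold throughout.

**Assumption 1 (i.i.d. data).** The $z_i$ are independent copies of $Z$.

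**Assumption 2 (Smooth convex losses).** Each $\ell_z$ is convex with a $\beta$-Lipschitz gradient. Moreover $\mathbb E|\ell_Z(0)|<\infty$, $\mathbb E\|\nabla\ell_Z(0)\|^2<\infty$ and $\inf L>-\infty$.

**Example 1.** With bounded features, the smoothness condition holds for all the examples of [15], including softmax regression and conditional random fields. It also holds for the original Huber loss, the squared hinge loss and mollified hinge losses, which are not self-concordant. The loss need not be a function of a linear predictor.

The gradient at the optimum is well defined even when the optimum is not attained.

**Lemma 1.** There is a square-integrable random vector $g(Z)$, unique almost surely, such that $\mathbb E\,g(Z)=0$ and
$$\mathbb E\|\nabla\ell_Z(\theta)-g(Z)\|^2\le2\beta\,\mathcal E(\theta)\qquad\text{for all }\theta\in\mathcal H.\tag{1}$$
If $L$ has a minimizer $\theta^\star$, then $g(Z)=\nabla\ell_Z(\theta^\star)$.

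**Definition 1 (Bias and variance).** Let $\xi=\frac1n\sum_ig(z_i)$ and $F=L_\lambda-L_\lambda(\theta_\lambda)$. Define
$$\mathsf{Bias}_\lambda^2=\mathcal E(\theta_{2\lambda}),\qquad \mathsf{Var}_{\lambda,n}=\mathbb E\sup_{\theta\in\mathcal H}\big\{-2\xi\cdot(\theta-\theta_\lambda)-F(\theta)\big\}.$$

Both depend only on $L$ and on the law of $g(Z)$. If $L$ is quadratic with Hessian $H$, then $\mathsf{Var}_{\lambda,n}=2\,\mathsf{df}_\lambda/n$, where
$$\mathsf{df}_\lambda=\mathbb E\|g(Z)\|^2_{H_\lambda^{-1}}\tag{2}$$
is the number of degrees of freedom used in [15]. In general, $\mathsf{Var}_{\lambda,n}\le2\,\mathbb E\|g(Z)\|^2/(\lambda n)$.

**Theorem 1 (Informal).** If $n\ge64\beta/\lambda$, then
$$\mathbb E\,\mathcal E(\hat\theta_\lambda)\le2\,\mathsf{Bias}_\lambda^2+8\,\mathsf{Var}_{\lambda,n}.$$
Under source and capacity conditions this gives the rates $n^{-\gamma}$ of Table 1, and no estimator improves on them.

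| Regularity | Source exponent | Minimax exponent $\gamma$ |
|---|---|---|
| $2+q$ derivatives | $r<1/q$ | $\dfrac{1+r+1/q}{1+2/q+1/\alpha}$ |
| $2+q$ derivatives | $r\ge1/q$ | $\gamma_{\rm LS}$ |
| Self-concordant | $r\ge0$ | $\gamma_{\rm LS}$ |
| Self-concordant, Dikin radius $\gtrsim\lambda^{1/2+\kappa}$ | $\kappa\le r<0$ | $\gamma_{\rm LS}$ |
| Self-concordant, Dikin radius $\gtrsim\lambda^{1/2+\kappa}$ | $r<\kappa\le0$ | $\dfrac{(1+2r)(1+\kappa)}{(1+r)(1+2\kappa+1/\alpha)}$ |

*Table 1. The first three rows are Theorems 4 and 5, with $0\le r\le1/2$. The last two are Theorem 6, with $2r+1/\alpha>0$.*

Our bounds hold in expectation, whereas those of [15] hold with high probability. The general framework of [15] also does not require a global bound $\beta$ on the curvature.

## 3 General Bounds without Curvature Assumptions

Write $\eta=\beta/(\lambda n)$. The results of this section are proved in Appendix B.

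**Theorem 2 (General bound).** If $\eta\le1/64$, then
$$\mathbb E\,\mathcal E(\hat\theta_\lambda)\le2\,\mathsf{Bias}_\lambda^2+8\,\mathsf{Var}_{\lambda,n},\qquad \mathbb E\,F(\hat\theta_\lambda)\le4\,\mathsf{Var}_{\lambda,n}+32\eta\,\mathsf{Bias}_\lambda^2 .$$

The corresponding bound in [15] also requires $n$ to exceed $\mathsf{df}_\lambda$ divided by the squared Dikin radius. The one condition that remains here is needed even for least-squares. Take $\ell_z(\theta)=\frac12(1-\theta_z)^2$ on $\mathbb R^n$, with $Z$ uniform on $\{1,\dots,n\}$ and $n\ge2$. Then $\beta=1$, $\mathsf{Var}_{\lambda,n}=0$ and $\mathsf{Bias}_\lambda^2\le2(\lambda n)^2$. The unobserved coordinates alone give an expected excess risk of at least $1/8$, so the bound fails when $\lambda n<1/6$.

**Remark 1.** Apart from integrability, the proof uses smoothness only through (1). Suppose that (1) holds for subgradients and some centered $g$, with an additional term $B_0^2$ on the right. Then the first bound holds with an additional term $32B_0^2/(\lambda n)$. Taking $g=0$ and $\beta=0$ recovers the bound of [22] for $B_0$-Lipschitz losses, in expectation.

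The comparison with a tilted population problem also holds from below. For $c>0$, let
$$\tilde\theta(c)=\arg\min_\theta\Big\{L(\theta)+c\Big(\xi\cdot\theta+\frac\lambda2\|\theta\|^2\Big)\Big\},\qquad e(c)=\mathbb E\,\mathcal E(\tilde\theta(c)).$$
For least-squares, $\tilde\theta(1)=\theta^\star-H_\lambda^{-1}(\lambda\theta^\star+\xi)$ is the ridge estimator in the usual sequence model.

**Theorem 3 (Two-sided bound).** Let $\eta\le1/64$ and $U=\mathsf{Bias}_\lambda^2+4\,\mathsf{Var}_{\lambda,n}$. For every $t\in(0,1)$,
$$e(1-t)-\frac{4\sqrt\eta}{t}\,U\ \le\ \mathbb E\,\mathcal E(\hat\theta_\lambda)\ \le\ e(1+t)+\frac{8\sqrt\eta}{t}\,U .$$

With $t=\eta^{1/4}$, the arguments $1\pm t$ tend to one and the additive errors are $o(U)$ as $\lambda n/\beta\to\infty$. This holds uniformly over all smooth convex problems, including those with no valid quadratic approximation.

The variance term is also a lower bound for all estimators, in a local Gaussian experiment.

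**Proposition 1.** Let $G$ be a trace-class covariance operator. Consider the losses $L(\theta)+z\cdot\theta$ with $z\sim\mathcal N(u,G)$, and let $\mathsf{Var}_{\lambda,n}$ be computed at $u=0$. If $u$ is drawn from $\mathcal N(0,4G/n)$, then every estimator $\hat\theta$ based on $n$ observations satisfies
$$\mathbb E\Big[L_\lambda(\hat\theta)+u\cdot\hat\theta-\min_\theta\{L_\lambda(\theta)+u\cdot\theta\}\Big]\ge\frac1{10}\mathsf{Var}_{\lambda,n}.$$

## 4 Optimal Rates with Source and Capacity Conditions

In this section $L$ has a minimizer $\theta^\star$. For finite $q$, our regularity assumption concerns only the population risk, and only its expansion at that point.

**Assumption 3 (Regularity of order $2+q$).** Let $q\in(0,\infty)$. There are a positive semidefinite operator $H$ and a constant $M$ with the following property. For every unit vector $u$, there is a polynomial
$$P_u(t)=\tfrac12\|u\|_H^2t^2+(\text{terms of higher degree})$$
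of degree less than $2+q$ such that
$$|\mathcal E(\theta^\star+tu)-P_u(t)|\le Mt^{2+q}\qquad(0\le t\le1).$$
By convention, $q=\infty$ denotes the self-concordant case: $H=\nabla^2L(\theta^\star)$ and $|\nabla^3L(\theta)[u,u,u]|\le M\,\nabla^2L(\theta)[u,u]$ for all $\theta$ and all unit $u$.

**Example 2.** Assumption 3 holds with $H=\nabla^2L(\theta^\star)$ whenever $L$ is Hölder of order $2+q$ on the unit ball around $\theta^\star$. With bounded features, a mollified hinge loss satisfies it for every finite $q$. The Huber loss satisfies it when the conditional distribution function of the response has $q$ uniformly bounded derivatives, with no lower bound on the density.

**Assumption 4 (Source condition).** For some $r\in[0,1/2]$, we have $\theta^\star=H^rv$ with $\|v\|\le A$.

**Assumption 5 (Capacity condition).** We have $\|g(Z)\|\le B$ almost surely. For some $\alpha\in[1,\infty)$, the quantity (2) satisfies $\mathsf{df}_\mu\le Q\mu^{-1/\alpha}$ for all $\mu\in(0,1]$.

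The last two assumptions are those of [15]. Set
$$k=\max(r,1/q),\qquad \gamma=\frac{1+r+k}{1+2k+1/\alpha}.$$

**Theorem 4 (Upper bound).** Suppose that Assumptions 3–5 hold, and let $\lambda=n^{-(1+k-r)/(1+2k+1/\alpha)}$. Then $\lambda n\to\infty$, and as soon as $\lambda n\ge64\beta$,
$$\mathbb E\,\mathcal E(\hat\theta_\lambda)\le C\,n^{-\gamma}.$$
For fixed $q$, the constant $C$ is bounded by a polynomial in $A,B,M,Q,\beta$.

**Theorem 5 (Lower bound).** Fix $r\in[0,1/2]$, $\alpha\in[1,\infty)$ and $q\in(0,\infty]$. There are positive constants $C_0,c,n_0$ with the following property. For every $n\ge n_0$, there are a loss and a finite family of distributions satisfying Assumptions 2–5, with $A,B,M,Q,\beta\le C_0$, over which every estimator has
$$\max\ \mathbb E\,\mathcal E(\hat\theta)\ge c\,n^{-\gamma}.$$
In this family, $C_0^{-1}H\preceq\operatorname{Cov}g(Z)\preceq C_0H$, and the $i$-th eigenvalue of $H$ is at most $C_0i^{-\alpha}$.

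The proofs are in Appendices C and D. If $qr\ge1$, then $\gamma=\gamma_{\rm LS}$. In particular, **a convex risk with bounded derivatives of all orders attains the least-squares rate for every $r\in(0,1/2]$.** Four derivatives suffice when $r=1/2$.

If $r<1/q$, then $\gamma<\gamma_{\rm LS}$, except in the case $(r,\alpha)=(0,1)$ where both equal $1/2$. A Lipschitz Hessian gives only the exponent $(2+r)/(3+1/\alpha)$, and $\gamma\to1/2$ as $q\to0$. By the last part of Theorem 5, this slowdown occurs even when the gradient covariance is comparable to the Hessian, as it is in well-specified likelihood models.

## 5 Optimal Rates without a Minimizer

We now consider self-concordant losses of a linear predictor, $\ell_z(\theta)=\ell(y,\theta\cdot\Phi(x))$. Primes denote derivatives in the second argument.

**Assumption 6 (Non-realizable setting).** The features $\Phi$ are bounded, $\ell''\ge0$, $\sup\ell''\cdot\sup\|\Phi\|^2\le\beta$, $|\ell'''|\le S\ell''$ and $\mathbb E\,\ell'(Y,0)^2<\infty$. The risk has a minimizer $f^\star$ in the $L^2$ closure of the linear predictors.

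Then $g(Z)=\ell'(Y,f^\star(X))\Phi(X)$. Define the Hessian and the Dikin radius by
$$H=\mathbb E\big[\ell''(Y,f^\star(X))\,\Phi(X)\otimes\Phi(X)\big],\qquad \frac1{\rho_\lambda}=S\operatorname*{ess\,sup}\|\Phi(X)\|_{H_\lambda^{-1}} .$$
When $f^\star$ is a linear predictor, these are the quantities of [15].

**Assumption 7 (Bias and Dikin radius).** For some $r\in(-1/2,0)$ and $\kappa\in(-1/2,0]$,
$$\mathcal E(\theta_\lambda)\le A^2\lambda^{1+2r}\quad(\lambda>0),\qquad \rho_\lambda\ge M^{-1}\lambda^{1/2+\kappa}\quad(0<\lambda\le1).$$

The second inequality always holds with $\kappa=0$. In terms of these exponents, the bias is below the Dikin radius exactly when $r\ge\kappa$.

**Theorem 6.** Suppose that Assumptions 5–7 hold and that $2r+1/\alpha>0$. Set $k=\max(r,\kappa)$ and
$$\gamma=\frac{1+2r}{1+r}\cdot\frac{1+k}{1+2k+1/\alpha},\qquad \lambda=n^{-\gamma/(1+2r)}.$$

(a) We have $\lambda n\to\infty$, and $\mathbb E\,\mathcal E(\hat\theta_\lambda)\le Cn^{-\gamma}$ as soon as $\lambda n\ge64\beta$. Here $C$ depends only on $A,B,M,Q,\beta,\kappa$.

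(b) For every $n$, there are a loss and two distributions satisfying these assumptions, with $A,B,M,Q,\beta\le4$, over which every estimator has $\max\mathbb E\,\mathcal E(\hat\theta)\ge c\,n^{-\gamma}$. Here $c>0$ is universal.

For $r\ge\kappa$ we obtain $\gamma=\gamma_{\rm LS}$, the rate conjectured in [15]. For $r<\kappa$ and $\alpha>1$ we obtain $\gamma<\gamma_{\rm LS}$. Over these classes, the Dikin radius therefore limits every estimator.

The condition $2r+1/\alpha>0$ says that the least-squares choice of $\lambda$ is polynomially larger than $1/n$. The bounds of [15] also require $\lambda\gg1/n$. The problems in (b) have minimizers whose norms diverge with $n$, which Assumption 7 permits.

## 6 Optimal Rates in One Pass

We use the streaming variance-reduced method of Frostig et al. [9], with equal batch sizes. Start from the anchor $a_0=0$. An epoch with anchor $a$ uses $2m$ new observations.

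1. Average $\nabla\ell_z(a)$ over $m$ observations to obtain $\bar g$.
2. Starting from $x_0=a$, use one observation for each of the $m$ updates
$$x_{t+1}=x_t-s\big(\nabla\ell_z(x_t)-\nabla\ell_z(a)+\bar g+\lambda x_t\big),\qquad s=\big(\lambda(\beta+\lambda)m\big)^{-1/2}.$$
3. Take $\frac1m\sum_{t<m}x_t$ as the next anchor.

**Theorem 7.** If $\eta'=(\beta+\lambda)/(\lambda m)\le1/6400$, then after $J$ epochs
$$\mathbb E\,\mathcal E(a_J)\le2\,\mathsf{Bias}_\lambda^2+5\,\mathsf{Var}_{\lambda,m}+2\big(20\sqrt{\eta'}\big)^J\mathcal E(0).$$
For large $n$, the rates of Theorems 4 and 6 are therefore attained in one pass. The number of epochs depends only on the exponents in those theorems.

The proof is in Appendix E.

## 7 Sketch of the Proof

**Stability.** The usual argument bounds the effect of replacing one observation by the size of its gradient, which gives $1/(\lambda n)$. We bound that effect by the expected generalization gap itself. We then split each gradient into $g(z)$ and a remainder. The first part gives $\mathsf{Var}_{\lambda,n}$. By (1), the second is controlled by the excess risk, and it can be absorbed when $n\gtrsim\beta/\lambda$.

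**Bias-variance decomposition.** The identity $L=2L_\lambda-L_{2\lambda}$ turns a bound on the regularized risk into one on the unregularized risk. It pays the actual bias $\mathcal E(\theta_{2\lambda})$ in place of $\lambda\|\theta^\star\|^2$. The same idea gives both sides of Theorem 3.

**Smoothness in place of self-concordance.** The Hessian may vanish close to $\theta^\star$. However, the coefficients of a polynomial are controlled by its supremum on an interval, and a convex risk is monotone along rays from its minimizer. Hence a direction with curvature $\mu$ keeps quadratic growth up to a distance of order $\mu^{1/q}$.

**Two scales.** The least-squares estimator with penalty $\mu$ has parameter error of order $\mu^r$. This lies within the region of quadratic growth when $r\ge1/q$. Otherwise we use the curvature only above a level $\mu>\lambda$, and rely on the penalty in the remaining directions.

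**Lower bound.** We build one smooth convex function with exponentially many distant points. The Hessian is a multiple of the identity at each of them, but their gradients are statistically indistinguishable.

## 8 Conclusion

For smooth convex losses and $\lambda n\gg\beta$, regularized ERM is described by a randomly tilted population problem. This identifies the smoothness needed for least-squares rates, and the optimal rates when that smoothness, or a minimizer, is missing. We leave open high-probability bounds in this generality, and upper bounds for $r>1/2$, where Tikhonov regularization saturates.

## References

1. F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 2010.
2. G. Beugnot, J. Mairal, A. Rudi. Beyond Tikhonov: faster learning with self-concordant losses via iterative regularization. *NeurIPS*, 2021.
3. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
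4. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
5. H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
6. S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
7. J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
8. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
9. R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.
10. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
11. I. Kalogridis. Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.
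12. A. King, R. T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.*, 1993.
13. Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.
14. T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
15. U. Marteau-Ferey, D. Ostrovskii, F. Bach, A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019. arXiv:1902.03046.
16. J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.
17. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
18. D. Ostrovskii, F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.*, 2021.
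19. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
20. V. Spokoiny. Penalized maximum likelihood estimation and effective dimension. *Ann. Inst. H. Poincaré Probab. Statist.*, 2017.
21. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
22. K. Sridharan, S. Shalev-Shwartz, N. Srebro. Fast rates for regularized objectives. *NeurIPS*, 2008.
23. I. Steinwart, D. Hush, C. Scovel. Optimal rates for regularized least squares regression. *COLT*, 2009.
24. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
25. V. Yurinsky. *Sums and Gaussian Vectors*. Springer, 1995.
26. Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.

## Organization of the Appendix

- **A.** Preliminary results (proof of Lemma 1)
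- **B.** General bounds (proofs of Theorems 2 and 3 and Proposition 1)
- **C.** Explicit upper bounds (proofs of Theorems 4 and 6(a))
- **D.** Lower bounds (proofs of Theorems 5 and 6(b))
- **E.** The one-pass algorithm (proof of Theorem 7)

## A Preliminary Results

We use three standard facts about a convex function $f$ with $\beta$-Lipschitz gradient [17, Thm. 2.1.5]. For all $x,y$ and $t\in[0,1]$,
$$\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2\beta}\le f(x)-f(y)-\nabla f(y)\cdot(x-y)\le\frac\beta2\|x-y\|^2,\tag{3}$$
$$\frac{t(1-t)}{2\beta}\|\nabla f(x)-\nabla f(y)\|^2\le tf(x)+(1-t)f(y)-f(tx+(1-t)y),\tag{4}$$
and $\|\nabla f(x)\|^2\le2\beta(f(x)-\inf f)$.

**Proof of Lemma 1.** Apply (4) to $\ell_Z$ and take expectations. For $t\in(0,1)$,
$$\mathbb E\|\nabla\ell_Z(\theta)-\nabla\ell_Z(\theta')\|^2\le2\beta\Big(\frac{\mathcal E(\theta)}{1-t}+\frac{\mathcal E(\theta')}t\Big).$$
The gradients along a minimizing sequence are therefore Cauchy in $L^2$. Call their limit $g$. Letting $\theta'$ run through this sequence and then $t\to0$ gives (1). Since $\|\nabla L\|^2\le2\beta\mathcal E$, we have $\mathbb E\,g=0$. Uniqueness and the last claim follow from (1). ∎

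**Lemma 2.** Let $P:\mathcal H\to\mathbb R$ be such that $L+cP$ has a minimizer $\theta(c)$ for every $c>0$. Put $\operatorname{gap}(\theta)=(L+P)(\theta)-\min(L+P)$. For all $\theta$ and all $t>-1$,
$$t\,\big[L(\theta)-L(\theta(1+t))\big]\le(1+t)\operatorname{gap}(\theta).$$

**Proof.** Evaluate the identity $tL=(1+t)(L+P)-(L+(1+t)P)$ at $\theta$ and at $\theta(1+t)$, and subtract. The increment of $L+P$ is at most $\operatorname{gap}(\theta)$, and that of $L+(1+t)P$ is nonnegative. ∎

With $P=\frac\lambda2\|\cdot\|^2$ and $t=1$, this gives
$$\mathcal E(\theta)\le\mathsf{Bias}_\lambda^2+2F(\theta)\qquad\text{for all }\theta.\tag{5}$$

Finally, define
$$F^*(v)=\sup_\theta\{-v\cdot(\theta-\theta_\lambda)-F(\theta)\},$$
so that $\mathsf{Var}_{\lambda,n}=\mathbb E\,F^*(2\xi)$. The function $F^*$ is convex. Since $F(\theta)\ge\frac\lambda2\|\theta-\theta_\lambda\|^2$, it satisfies $0\le F^*(v)\le\|v\|^2/(2\lambda)$.

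## B General Bounds

We drop the indices of $\hat\theta_\lambda$, $\mathsf{Bias}_\lambda$ and $\mathsf{Var}_{\lambda,n}$. A prime denotes a quantity computed after replacing $z_1$ by an independent copy $z_1'$. All expectations below are finite, because $\|\hat\theta\|\le\|\nabla\hat L(0)\|/\lambda$, $\|\tilde\theta(1)-\theta_\lambda\|\le\|\xi\|/\lambda$, and the losses grow at most quadratically.

### B.1 Proof of Theorem 2

Let $\varepsilon=\mathbb E\,\mathcal E(\hat\theta)$ and
$$\Gamma=\mathbb E[L(\hat\theta)-\hat L(\hat\theta)]=\mathbb E[\ell_{z_1}(\hat\theta')-\ell_{z_1}(\hat\theta)].$$
Since $\mathbb E\,\hat L_\lambda(\hat\theta)\le L_\lambda(\theta_\lambda)$, we have $\mathbb E\,F(\hat\theta)\le\Gamma$.

**1) Stability.** Add the strong convexity inequalities of the two empirical objectives at their minimizers:
$$\lambda\|\hat\theta'-\hat\theta\|^2\le\frac1n\big[\ell_{z_1}(\hat\theta')-\ell_{z_1}(\hat\theta)+\ell_{z_1'}(\hat\theta)-\ell_{z_1'}(\hat\theta')\big].$$
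Hence $\mathbb E\|\hat\theta'-\hat\theta\|^2\le2\Gamma/(\lambda n)$.

**2) Splitting the gradient.** By convexity,
$$\Gamma\le\mathbb E\big[(\nabla\ell_{z_1}(\hat\theta')-g(z_1))\cdot(\hat\theta'-\hat\theta)\big]+\mathbb E\big[g(z_1)\cdot(\hat\theta'-\hat\theta)\big].$$
The vector $\hat\theta'$ is independent of $z_1$. By (1), Cauchy–Schwarz and step 1, the first term is at most $2\sqrt{\eta\varepsilon\Gamma}$. By centering and symmetry, the second equals $-\mathbb E[\xi\cdot\hat\theta]$. Thus
$$\Gamma+\mathbb E[\xi\cdot\hat\theta]\le2\sqrt{\eta\varepsilon\Gamma}.\tag{6}$$

**3) Putting things together.** Since $\mathbb E\,\xi=0$, the definition of the variance gives
$$-2\,\mathbb E[\xi\cdot\hat\theta]\le\mathsf{Var}+\mathbb E\,F(\hat\theta)\le\mathsf{Var}+\Gamma.$$
With (6), this yields $\Gamma\le\mathsf{Var}+4\sqrt{\eta\varepsilon\Gamma}\le\mathsf{Var}+\Gamma/2+8\eta\varepsilon$. Therefore $\Gamma\le2\,\mathsf{Var}+16\eta\varepsilon$. By (5),
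$$\varepsilon\le\mathsf{Bias}^2+2\Gamma\le\mathsf{Bias}^2+4\,\mathsf{Var}+32\eta\varepsilon.$$
For $\eta\le1/64$ we obtain $\varepsilon\le2U$, and then
$$\Gamma\le4\,\mathsf{Var}+32\eta\,\mathsf{Bias}^2\le U.$$
For Remark 1, replace $\eta\varepsilon$ by $\eta\varepsilon+B_0^2/(2\lambda n)$ from (6) onward. ∎

### B.2 Proof of Theorem 3

Write $\tilde\theta=\tilde\theta(1)$, $\tilde L(\theta)=L_\lambda(\theta)+\xi\cdot\theta$ and $R=\tilde L-\hat L_\lambda$. Since $\hat\theta$ minimizes $\hat L_\lambda$,
$$\tilde L(\hat\theta)-\tilde L(\tilde\theta)\le R(\hat\theta)-R(\tilde\theta).$$
The left side of (6) is $\mathbb E\,R(\hat\theta)$. Hence $\mathbb E\,R(\hat\theta)\le2\sqrt{2\eta}\,U$.

For the other term, put $V=-\xi\cdot(\tilde\theta-\theta_\lambda)$. Optimality of $\tilde\theta$ gives $F(\tilde\theta)\le V$, so
$$V\le2V-F(\tilde\theta)\le F^*(2\xi).$$
Consequently $\mathbb E\,V\le\mathsf{Var}\le U/4$. By (5), we also have $\mathbb E\,\mathcal E(\tilde\theta)\le U$.

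Strong convexity gives
$$\lambda\|\tilde\theta'-\tilde\theta\|^2\le\frac1n\big(g(z_1)-g(z_1')\big)\cdot(\tilde\theta'-\tilde\theta).$$
The right side has expectation $2\,\mathbb E\,V/n$, so $\mathbb E\|\tilde\theta'-\tilde\theta\|^2\le U/(2\lambda n)$.

Let $d_z(\theta)=\ell_z(\theta)-g(z)\cdot\theta$. By symmetry, (3) and (1),
$$\begin{aligned}
-\mathbb E\,R(\tilde\theta)&=\mathbb E\big[d_{z_1}(\tilde\theta)-d_{z_1}(\tilde\theta')\big]\\
&\le\mathbb E\big[\nabla d_{z_1}(\tilde\theta')\cdot(\tilde\theta-\tilde\theta')\big]+\frac\beta2\,\mathbb E\|\tilde\theta-\tilde\theta'\|^2\ \le\ \sqrt\eta\,U+\frac{\eta U}4 .
\end{aligned}$$
Altogether, $\mathbb E[\tilde L(\hat\theta)-\min\tilde L]\le4\sqrt\eta\,U$. Apply Lemma 2 with $P(\theta)=\xi\cdot\theta+\frac\lambda2\|\theta\|^2$, once with $t$ and once with $-t$, and take expectations. ∎

### B.3 Proof of Proposition 1

The posterior mean of $u$ is $\bar u=\frac4{5n}\sum_iz_i$, which has the law of $(2/\sqrt5)u$. The quantity to be bounded is
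$$F(\hat\theta)+u\cdot(\hat\theta-\theta_\lambda)+F^*(u).$$
Given the data, the expectation of its first two terms is at least $-F^*(\bar u)$. Since $F^*$ is convex and vanishes at zero, the risk is at least
$$\mathbb E\,F^*(u)-\mathbb E\,F^*(\bar u)\ge(1-2/\sqrt5)\,\mathbb E\,F^*(u).$$
Finally, $u$ has the law of $2\xi$, and $1-2/\sqrt5>1/10$. ∎

## C Explicit Upper Bounds

### C.1 A growth inequality

We say that the risk has *growth of order $\kappa$ at $\theta^\circ$* if there is $K\ge1$ such that, for all $\theta$ and all $\mu>0$,
$$\|\Delta\|_{H_\mu}\le K\big(\sqrt E+\mu^{-1/2-\kappa}E+\sqrt\mu\,\|\Delta\|\big),\tag{7}$$
where $\Delta=\theta-\theta^\circ$ and $E=\mathcal E(\theta)+\mathcal E(\theta^\circ)$.

**Lemma 3.** Under Assumption 3, (7) holds at $\theta^\circ=\theta^\star$ with $\kappa=1/q$. Under Assumptions 6 and 7, it holds at every $\theta^\circ$. In both cases one can take $K=C(1+M+\beta)$, where $C$ depends at most on $q$.

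**Proof.** In both settings $H\preceq\beta I$, which gives (7) for $\mu\ge1$. Let $\mu\le1$.

*Finite $q$.* Let $\Delta=tu$ with $\|u\|=1$ and $0\le t\le1$. All norms on polynomials of bounded degree are equivalent. Applying this to $s\mapsto P_u(ts)$ gives
$$t^2\|u\|_H^2\le C_q\sup_{0\le s\le1}|P_u(ts)|\le C_q\big(\mathcal E(\theta^\star+tu)+Mt^{2+q}\big).$$
The second step uses that $\mathcal E$ is nonnegative and nondecreasing along the ray.

For general $\Delta\neq0$, apply this to $s\Delta$ with $s=\min(1,\mu^\kappa/\|\Delta\|)$. Convexity gives $\mathcal E(\theta^\star+s\Delta)\le sE$, and $\|s\Delta\|^q\le\mu$. Dividing by $s^2$,
$$\|\Delta\|_H^2\le C_q\big(E+\mu^{-\kappa}E\|\Delta\|+M\mu\|\Delta\|^2\big).$$
Now (7) follows from $\mu^{-\kappa}E\|\Delta\|\le\mu^{-1-2\kappa}E^2+\mu\|\Delta\|^2$.

*The case $q=\infty$.* If a function on $\mathbb R$ satisfies $|\varphi'''|\le S\varphi''$ and $\varphi''\ge0$, then $\varphi''(t)\ge e^{-S|t|}\varphi''(0)$. Integrating twice, as in [1], and using $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$, we get
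$$\varphi(t)-\varphi(0)-t\varphi'(0)\ge\varphi''(0)\,\chi(t),\qquad \chi(t)=\frac{t^2}{2+S|t|}.\tag{8}$$
Applied to $L$ along a line, this gives $\|\Delta\|_H^2\le E(2+M\|\Delta\|)$. We conclude as before, with $\kappa=0$.

*The non-realizable setting.* The risk is continuous and differentiable on $L^2$. Approximating $f^\star$ by linear predictors identifies $\inf L$ and $g$. Write $f_\theta=\theta\cdot\Phi$ and $w=\ell''(Y,f^\star(X))$. Optimality over the closed subspace gives $\mathbb E[\ell'(Y,f^\star)(f_\theta-f^\star)]=0$. Hence $\mathcal E(\theta)\ge\mathbb E[w\,\chi(f_\theta-f^\star)]$ by (8).

The function $\chi$ is even and convex, and $S|\Delta\cdot\Phi|\le\|\Delta\|_{H_\mu}/\rho_\mu$ almost surely. Therefore
$$E\ge2\,\mathbb E\big[w\,\chi(\Delta\cdot\Phi/2)\big]\ge\frac{\|\Delta\|_H^2}{4+\|\Delta\|_{H_\mu}/\rho_\mu}.$$
Thus $x=\|\Delta\|_{H_\mu}$ satisfies $x^2\le4E+Ex/\rho_\mu+\mu\|\Delta\|^2$. It follows that $x\le2\sqrt E+E/\rho_\mu+\sqrt\mu\,\|\Delta\|$. ∎

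### C.2 Bounding a linear perturbation

**Lemma 4.** Assume (7) with $\kappa>-1/2$. Let $k\ge\kappa$ and $0<\lambda\le\mu\le1$. Suppose that $\|v\|_{H_\mu^{-1}}\le D\mu^{1/2+k}$ for some $D\ge1$. Then, for all $\theta$,
$$|v\cdot\Delta|\le\frac E2+\frac\lambda4\|\Delta\|^2+(4KD)^p\,\frac{\mu^{2+2k}}\lambda,\qquad p=2+\frac2{1+2\kappa}.$$

**Proof.** Put $\mu'=\mu(4KD)^{2/(1+2\kappa)}\ge\mu$ and $\nu=KD\mu^{1/2+k}$. Then
$$K\|v\|_{H_{\mu'}^{-1}}\le\nu\le\tfrac14(\mu')^{1/2+\kappa}.$$
By Cauchy–Schwarz and (7) at the level $\mu'$,
$$|v\cdot\Delta|\le\nu\sqrt E+\frac E4+\nu\sqrt{\mu'}\,\|\Delta\|\le\frac E2+\frac\lambda4\|\Delta\|^2+\nu^2\Big(1+\frac{\mu'}\lambda\Big).$$
The last term is at most $2\nu^2\mu'/\lambda\le(4KD)^p\mu^{2+2k}/\lambda$. ∎

**Lemma 5.** Assume (7) with $\kappa>-1/2$, and Assumption 5. Let $k\ge\max(\kappa,-1/\alpha)$, $\mu=n^{-1/(1+2k+1/\alpha)}$ and $\lambda\le\mu$. Then
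$$\mathsf{Var}_{\lambda,n}\le\frac14\Big(\mathsf{Bias}_\lambda^2+\mathcal E(\theta^\circ)+\lambda\|\theta_\lambda-\theta^\circ\|^2\Big)+C_pK^p(1+B+Q)^p\,\frac{\mu^{2+2k}}\lambda .$$

**Proof.** The vectors $H_\mu^{-1/2}g(z_i)$ are independent and centered, are bounded by $B/\sqrt\mu$, and have second moment $\mathsf{df}_\mu$. By Bernstein's inequality in Hilbert spaces [25, Thm. 3.3.4], with probability at least $1-\delta$,
$$\|\xi\|_{H_\mu^{-1}}\le\sqrt{\frac{2\,\mathsf{df}_\mu\log(2/\delta)}n}+\frac{2B\log(2/\delta)}{n\sqrt\mu}.$$
Here $\mathsf{df}_\mu/n\le Q\mu^{1+2k}$ and $1/(n\sqrt\mu)=\mu^{1/2+2k+1/\alpha}\le\mu^{1/2+k}$. Hence
$$D=\max\big(1,\ 4\mu^{-1/2-k}\|\xi\|_{H_\mu^{-1}}\big)$$
satisfies $\mathbb E\,D^p\le C_p(1+B+Q)^p$.

By (5) and strong convexity,
$$\frac E2+\frac\lambda4\|\Delta\|^2\le2F(\theta)+\frac12\Big(\mathsf{Bias}_\lambda^2+\mathcal E(\theta^\circ)+\lambda\|\theta_\lambda-\theta^\circ\|^2\Big).$$
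Apply Lemma 4 to $v=4\xi$ and divide by two. This bounds $-2\xi\cdot(\theta-\theta^\circ)-F(\theta)$ uniformly in $\theta$. Since $\mathbb E\,\xi=0$, the expected supremum of this expression is $\mathsf{Var}_{\lambda,n}$. ∎

### C.3 Final results

In both proofs, $\mu=n^{-1/(1+2k+1/\alpha)}$.

**Proof of Theorem 4.** We have $\lambda=\mu^{1+k-r}\le\mu$, $\lambda n=\mu^{-(k+r+1/\alpha)}$ and $\mu^{2+2k}/\lambda=n^{-\gamma}$.

Let $\lambda'\in\{\lambda,2\lambda\}$ and $\Delta=\theta_{\lambda'}-\theta^\star$. The inequality $L_{\lambda'}(\theta_{\lambda'})\le L_{\lambda'}(\theta^\star)$ reads
$$\mathcal E(\theta_{\lambda'})+\frac{\lambda'}2\|\Delta\|^2\le-\lambda'\theta^\star\cdot\Delta .$$
The source condition gives
$$\|\lambda'\theta^\star\|_{H_\mu^{-1}}\le2\lambda A\mu^{r-1/2}=2A\mu^{1/2+k}.$$
By Lemmas 3 and 4 with $\theta^\circ=\theta^\star$ and $D=\max(1,2A)$,
$$\frac12\mathcal E(\theta_{\lambda'})+\frac\lambda4\|\theta_{\lambda'}-\theta^\star\|^2\le(4KD)^pn^{-\gamma}.$$
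This bounds the bias. By Lemma 5, it also gives $\mathsf{Var}_{\lambda,n}\le Cn^{-\gamma}$. Theorem 2 concludes. The constant is polynomial because $p\le4$. ∎

**Proof of Theorem 6(a).** Now $\lambda=\mu^{(1+k)/(1+r)}\le\mu$, and $\lambda^{1+2r}=\mu^{2+2k}/\lambda=n^{-\gamma}$. Also $\lambda n=\mu^{-a}$, where
$$a=1+2k+\frac1\alpha-\frac{1+k}{1+r}.$$
This expression increases with $k$ and equals $2r+1/\alpha>0$ at $k=r$.

Assumption 7 bounds both $\mathsf{Bias}_\lambda^2$ and $\mathcal E(\theta_\lambda)$ by $2A^2n^{-\gamma}$. Since $k\ge r>-1/\alpha$, Lemma 5 applies with $\theta^\circ=\theta_\lambda$. Theorem 2 concludes. ∎

## D Lower Bounds

Throughout this appendix,
$$\mu=(128n)^{-1/(1+2k+1/\alpha)},\qquad\tau=\mu^k.$$
Two random signs with means $b$ and $-b$, where $|b|\le1/2$, have Kullback–Leibler divergence at most $4b^2$.

### D.1 A smooth convex function with many distant wells

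By Hoeffding's inequality and greedy selection, there are $N\ge e^{d/8}$ vectors $u_j\in\{\pm d^{-1/2}\}^d$ such that $u_i\cdot u_j\le1/2$ for $i\ne j$. Such packings were used to build hard stochastic convex problems in [8]. Write $\langle x\rangle=\sqrt{1+\|x\|^2}$.

**Lemma 6.** For every $T\ge100$, there is a convex $C^\infty$ function $W$ on $\mathbb R^d$ such that, for each $j$,
$$W(x)\ge b_j(x):=u_j\cdot x+\tfrac1{50}\langle x-Tu_j\rangle,$$
with equality near $Tu_j$. For each $i\ge1$, the $i$-th derivative of $W$ along any unit direction is bounded by a constant depending only on $i$.

**Proof.** Let $h$ be the positive part function, mollified by an even probability density supported in $[-1,1]$. Then $h$ is convex, $0\le h'\le1$ and $h(t)\ge\max(t,0)$, with equality for $|t|\ge1$. Set
$$a(x)=0.9\langle x\rangle+0.03\,T,\qquad W=a+\sum_{j=1}^Nh(b_j-a).$$

Since $\langle x-Tu_j\rangle\le\langle x\rangle+T$, every point of the closed set $\{b_j-a\ge-1\}$ satisfies
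$$u_j\cdot x\ge0.88\langle x\rangle+0.01\,T-1>0.88\|x\|.$$
These sets are pairwise disjoint, because $\|u_i+u_j\|\le\sqrt3<1.76$. Near any point, $W$ therefore equals $a+h(b_j-a)$ for a single $j$.

The map $(s,t)\mapsto s+h(t-s)$ is convex and nondecreasing in each argument. So $W$ is locally convex, and hence convex. Along a line, $\langle\cdot\rangle$ has the form $\sqrt{c^2+(t-t_0)^2}$ with $c\ge1$. Its derivatives of each positive order are bounded uniformly, as are those of $h$. The chain rule gives the derivative bounds.

Finally, $W\ge a+h(b_j-a)\ge b_j$. At $Tu_j$ we have $b_j-a\ge0.07\,T-0.9>1$, so equality holds nearby. ∎

### D.2 Proof of Theorem 5

Let $d=\lceil\mu^{-1/\alpha}\rceil$ and $T=\mu^{r-k}$. If $k>r$, then $k=1/q$ and $T\ge100$ for large $n$, and we take $W$ from Lemma 6. If $k=r$, then $T=1$, and we take $W(x)=\|x\|^2/2$.

In both cases, $W(x)-u_j\cdot x$ is minimized at $Tu_j$, with Hessian $c_0I$ there, where $c_0\in\{1/50,1\}$. It exceeds its minimum by at least $T/200$ whenever $\|x-Tu_j\|\ge T/2$.

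On $\mathbb R^d$, define
$$\ell_z(\theta)=\mu\tau^2\,W(\theta/\tau)-z\cdot\theta .$$
Under the $j$-th distribution, $Z$ has independent coordinates in $\{\pm\sqrt\mu\}$ and mean $\mu\tau u_j$. The underlying signs have means $\pm b$, where $b^2=\mu\tau^2/d\le1/(128n)$. We have
$$\theta_j^\star=\tau Tu_j=\mu^ru_j,\qquad H=c_0\mu I,\qquad g(Z)=\mathbb EZ-Z.$$

**1) Checking the assumptions.** The losses are convex and $C\mu$-smooth. The source condition holds with $A=c_0^{-r}$. We have $\|g\|\le2\sqrt{\mu d}\le3$ and $\operatorname{Cov}g=\mu(1-b^2)I$. Therefore, for all $\lambda>0$,
$$\mathsf{df}_\lambda\le\frac{d\mu}{c_0\mu+\lambda}\le\frac d{c_0}\min\Big(1,\frac\mu\lambda\Big)\le\frac2{c_0}\lambda^{-1/\alpha}.$$
The claim on the eigenvalues follows from $\mu\le(2/d)^\alpha$.

If $k=r$, Assumption 3 holds with $M=0$. Otherwise, let $i$ be the integer with $i<2+q\le i+1$. By Lemma 6, the remainder of the degree-$i$ Taylor polynomial of $W$ at distance $s$ is at most $C\min(s^i,s^{i+1})\le Cs^{2+q}$. After rescaling, the remainder for $L$ at distance $t$ is at most
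$$C\mu\tau^{-q}t^{2+q}=Ct^{2+q}.$$

**2) Testing.** The laws of the sample have pairwise divergences at most $4ndb^2\le d/32$. By Fano's inequality [24, Ch. 2], any rule for identifying $j$ has average error probability at least
$$1-\frac{d/32+\log2}{d/8},$$
which is at least $1/2$ for large $n$.

The points $\theta_j^\star$ are $\tau T$-separated. Hence, for any estimator, there is a $j$ under which $\|\hat\theta-\theta_j^\star\|\ge\tau T/2$ with probability at least $1/2$. For that $j$,
$$\mathbb E\,\mathcal E(\hat\theta)\ge\frac{\mu\tau^2T}{400}=\frac{\mu^{1+r+k}}{400}=\frac{(128n)^{-\gamma}}{400}.\qquad∎$$

### D.3 Proof of Theorem 6(b)

Take $\mathcal H=\mathbb R$, the constant feature $\Phi=1/\tau\le1$, and $T=\mu^{(r-k)/(1+r)}\ge1$. If $k>r$, let
$$W(t)=\log(1+e^{t-T})+\log(1+e^{-t-T}),\qquad S=1.$$
If $k=r$, let $W(t)=t^2/2$ and $S=0$. In both cases $W$ is even and convex, and
$$|W'''|\le SW'',\qquad W''\le1,\qquad W''(T)\ge\tfrac14,\qquad 0<W'(T)\le1.$$

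Set $\ell(y,t)=\mu\tau^2W(t)-yt$ and $\sigma^2=\mu^{1-1/\alpha}\le1$. Under the two distributions, $Y\in\{\pm\tau\sigma\}$ has mean $\pm\mu\tau^2W'(T)$. The underlying sign has mean $\pm b$, where $b^2\le\mu^2\tau^2/\sigma^2=1/(128n)$.

By symmetry it suffices to check the assumptions for the positive sign. With $t=\theta/\tau$,
$$\mathcal E(\theta)=\mu\tau^2\psi(t),\qquad\psi(t)=W(t)-W(T)-W'(T)(t-T).$$
We have $\psi\le T$ on $[0,T]$. By (8), $\psi(T-u)\ge u^2/(8+4u)$ for $u\ge0$.

**1) Capacity and Dikin radius.** We have $\beta\le1$, $|g|\le2$ and $H\ge\mu/4$. Hence
$$\mathsf{df}_\lambda\le\frac{\sigma^2}{\mu/4+\lambda}\le4\lambda^{-1/\alpha}.$$
If $k=r$, the Dikin radius is infinite. Otherwise $k=\kappa\in(-1/2,0]$, and
$$\rho_\lambda=\tau\sqrt{H+\lambda}\ge\tfrac12\mu^\kappa\max(\mu,\lambda)^{1/2}\ge\tfrac12\lambda^{1/2+\kappa}.$$

**2) Bias.** Let $\omega=\lambda/\mu$. The minimizer of $\psi(t)+\omega t^2/2$ is $T-u$ for some $u\in[0,T]$. Comparing it with $T$ gives
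$$\frac{u^2}{8+4u}\le\psi(T-u)\le\omega Tu.$$
If $\omega T\le1/8$, then $u\le16\omega T$, and so $\psi(T-u)\le16(\omega T)^2$. Otherwise we use $\psi(T-u)\le T$. In both cases $\psi(T-u)\le16\,T(\omega T)^{1+2r}$. By the choice of $T$,
$$\mathcal E(\theta_\lambda)\le16\,\mu\tau^2T^{2+2r}(\lambda/\mu)^{1+2r}=16\lambda^{1+2r}.$$

**3) Testing.** The two laws of the sample have divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Under one of them, any estimator is therefore zero or has the wrong sign with probability at least $7/16$. On that event, its excess risk is at least
$$\mu\tau^2\psi(0)\ge\frac{\mu\tau^2T}{12}=\frac{\mu^{(1+k)(1+2r)/(1+r)}}{12}=\frac{(128n)^{-\gamma}}{12}.$$
Since $\gamma\le1$, the claim follows. ∎

## E The One-Pass Algorithm

Fix an epoch with anchor $a$ and next anchor $a^+$, and condition on the past. Let $\zeta=\bar g-\nabla L(a)$ and $\tilde L(\theta)=L_\lambda(\theta)+\zeta\cdot\theta$. Let $x^\circ$ minimize $\tilde L$, and put $\operatorname{gap}=\tilde L-\tilde L(x^\circ)$ and $\beta'=\beta+\lambda$.

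**1) The inner loop.** We follow the argument of [10], conditionally on $\bar g$. Write $f_z=\ell_z+\frac\lambda2\|\cdot\|^2$. The update direction equals
$$\big[\nabla f_z(x_t)-\nabla f_z(x^\circ)\big]-\big[\nabla f_z(a)-\nabla f_z(x^\circ)-\nabla\tilde L(a)\big].$$
Its mean is $\nabla\tilde L(x_t)$, and the second bracket is centered. By (3), its second moment is at most $4\beta'(\operatorname{gap}(x_t)+\operatorname{gap}(a))$. Since $4\beta's\le1$, convexity gives
$$\mathbb E\|x_{t+1}-x^\circ\|^2\le\mathbb E\|x_t-x^\circ\|^2-s\,\mathbb E\operatorname{gap}(x_t)+4\beta's^2\operatorname{gap}(a).$$
Sum over $t$, and use Jensen's inequality and $\|a-x^\circ\|^2\le2\operatorname{gap}(a)/\lambda$. This yields
$$\mathbb E\operatorname{gap}(a^+)\le\Big(\frac2{\lambda sm}+4\beta's\Big)\operatorname{gap}(a)=6\sqrt{\eta'}\operatorname{gap}(a).$$

**2) The tilt.** Write $\zeta=\xi+\zeta'$, where $\xi$ is the batch average of $g$. By (1), $\mathbb E\|\zeta'\|^2\le2\beta\mathcal E(a)/m$. Since $\frac32\zeta=\frac34(2\xi)+\frac14(6\zeta')$, convexity of $F^*$ gives
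$$\mathbb E\,F^*(\tfrac32\zeta)\le\tfrac34\mathsf{Var}_{\lambda,m}+9\eta'\mathcal E(a).$$

**3) The recursion.** For every $\theta$, we have $\operatorname{gap}(\theta)=F(\theta)+\zeta\cdot(\theta-\theta_\lambda)+F^*(\zeta)$. Since $\mathbb E\,\zeta=0$,
$$\mathbb E\operatorname{gap}(a)\le F(a)+\tfrac23\,\mathbb E\,F^*(\tfrac32\zeta).$$
With $\Delta=a^+-\theta_\lambda$, we also have
$$F(a^+)=3\big[F(a^+)+\zeta\cdot\Delta\big]-2\big[F(a^+)+\tfrac32\zeta\cdot\Delta\big]\le3\operatorname{gap}(a^+)+2F^*(\tfrac32\zeta).$$
Combine these bounds with (5) and $\sqrt{\eta'}\le1/80$:
$$\begin{aligned}
\mathbb E\,F(a^+)&\le18\sqrt{\eta'}\,F(a)+2.15\Big(\tfrac34\mathsf{Var}_{\lambda,m}+9\eta'\,\mathsf{Bias}_\lambda^2+18\eta'F(a)\Big)\\
&\le20\sqrt{\eta'}\,F(a)+1.7\,\mathsf{Var}_{\lambda,m}+\tfrac1{300}\mathsf{Bias}_\lambda^2 .
\end{aligned}$$
The contraction factor is at most $1/4$, and $F(0)\le\mathcal E(0)$. Iterating and applying (5) proves the bound of Theorem 7.

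**4) Rates.** Take $m=\lfloor n/(2J)\rfloor$, and choose $\lambda$ as in Theorem 4 or 6 for sample size $m$. Appendix C bounds the bias and variance by $Cm^{-\gamma}$. It also shows that $\lambda m=m^c$ for some $c>0$. With $J=\lceil2/c\rceil$, the last term of the bound is $O(\mathcal E(0)/m)$.

It remains to bound $\mathcal E(0)$. In Theorem 4, $\mathcal E(0)\le\beta\|\theta^\star\|^2/2\le\beta^{1+2r}A^2/2$. In Theorem 6, use (5) with $\lambda=4\beta$. Then
$$F(0)\le\frac{\|\nabla L(0)\|^2}{8\beta}\le\frac{\mathcal E(0)}4,$$
so $\mathcal E(0)\le2\,\mathcal E(\theta_{8\beta})\le2A^2(8\beta)^{1+2r}$. ∎
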